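# When Effort Settles: Concavity, the Shapley Value and Equilibria of Shared Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shared effort game, players split budgets among projects, and a rule divides each project's value among its contributors. Equal sharing above a threshold can leave the game without a pure Nash equilibrium. We ask which rules guarantee one. Our rules are anonymous, distribute the entire value and ignore non-contributors. Each player spends her whole budget on the projects open to her.

For linear projects, we allow any rule whose shares are nondecreasing in the own contribution, have finitely many jumps, and obey a bound on what small contributions can earn. Such a rule guarantees an equilibrium only if shares are concave in the own contribution. For continuous rules, concavity also suffices. In this class, every hard threshold fails, and proportional sharing is the only scale-invariant rule that succeeds. We find the exact worst-case prices of anarchy and stability of every rule in the class that succeeds.

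For general project functions, we let players have concave abilities and consider smooth, strictly increasing rules. A family of these rules guarantees an equilibrium if and only if all its members are concave or all are Shapley values.

*Keywords:* shared effort games, sharing rule, contribution threshold, pure equilibrium, concave game, Shapley value, price of stability

## 1. Introduction

A laboratory, a partnership or an open-source foundation has to decide how credit is divided before it knows who will take part. The participants then spread their time over the projects available to them. A basic requirement on the rule is that their choices can settle, whatever their budgets and alternatives turn out to be.

Polevoy, Trajanovski and de Weerdt [13] study a familiar rule: a project's value goes in equal parts to those who contribute at least a fraction $\theta$ of the largest contribution. This rule fails the requirement.

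**Example 1.** Two programmers have one and two days to spend on two projects. Each project is worth the time put into it, and $\theta=1/2$. The first programmer can copy the second's allocation at half scale and earn $3/2$. The second can put both days into a project where the first has at most half a day, and earn at least $2$. The total value is only $3$, so there is no pure equilibrium.

The authors of [13] determine which two-player linear games have an equilibrium under their rule. They ask about more players, non-linear project functions, and thresholds that are absolute or depend on the median. A more general question lies behind these: *which sharing rules guarantee an equilibrium?*

Two sufficient conditions are classical. Continuous shares that are concave in the own contribution give an equilibrium by a fixed-point argument [14]. Sharing by the Shapley value gives a potential game [8, 10]. When players make discrete choices, only the second route is available, and Gopalakrishnan, Marden and Wierman [5] prove that it is essentially necessary. Their conclusion is false for divisible effort, because of the concave rules. To our knowledge, no counterpart was known for divisible effort. We provide one.

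**Our Contributions.** Call a rule *stable* if every game that uses it has a pure equilibrium. The games have any number of players, each of whom spends her whole budget on her own set of accessible projects. Rules are anonymous, distribute the entire value and ignore non-contributors.

- **For linear projects,** we consider *admissible* rules: those that are monotone, have finitely many jumps, and bound what a small contribution can earn (Definition 3). A stable admissible rule must be concave (Theorem 1). So a continuous admissible rule is stable exactly when it is concave.

- **For thresholds on linear projects,** no admissible rule that always divides equally among a subset of the contributors is stable. Randomising or smoothing a relative threshold does not help, since proportional sharing is the only stable admissible scale-invariant rule (Corollary 1). Softening an absolute threshold does help (Proposition 2).

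- **For efficiency on linear projects,** the worst-case prices of anarchy and stability of a stable admissible rule coincide and have an explicit formula (Theorem 2). If the rule shares equally near even one profile of $n$ contributors, both are at most $1/n$.

- **For general project functions,** we allow concave abilities, as in [1]. A family of smooth, strictly increasing rules is then stable if and only if all its rules are concave or all are Shapley values (Theorem 3). Every other such family fails in a game with three projects in which only two players have a choice.

Section 2 gives the model. Section 3 treats linear projects, and Section 4 treats general ones. Section 5 discusses related work, and Section 6 concludes. Technical proofs are in Appendix A.

## 2. Model

A *project function* $P\colon[0,\infty)\to[0,\infty)$, with $P(0)=0$, maps the total contribution to a value. For a finite list $y$ of contributions, $|y|$ denotes its sum.

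**Definition 1.** A *sharing rule* for $P$ assigns a share $\phi(x;y)\ge0$ to a player who contributes $x$ when the others contribute $y$. The share does not depend on the order of $y$ or on its zero entries. Moreover,
$$\phi(0;y)=0\qquad\text{and}\qquad\sum_i\phi(x_i;x_{-i})=P\Big(\sum_i x_i\Big).$$

A rule is *concave* if every function $\phi(\cdot\,;y)$ is concave. It is *continuous* if it is jointly continuous on $[0,\infty)^n$ for every $n$. It is *scale-invariant* if $\phi(tx;ty)=t\phi(x;y)$ for all $t>0$. The *proportional* rule divides the value in proportion to the contributions.

**Definition 2.** A *shared effort game* with rule $\phi$ has finitely many players and a finite set $\Omega$ of projects, with weights $\alpha_\omega>0$. Player $i$ has a budget $B_i>0$ and a non-empty set $\Omega_i\subseteq\Omega$ of accessible projects. She chooses contributions $x^i_\omega\ge0$, for $\omega\in\Omega_i$, that sum to $B_i$. Her utility is
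$$u^i(x)=\sum_{\omega\in\Omega_i}\alpha_\omega\,\phi(x^i_\omega;x^{-i}_\omega).$$
The rule is *stable* if every such game has a pure Nash equilibrium (NE).

The social welfare is the sum of the utilities. As in [13], the prices of anarchy (PoA) and stability (PoS) are the ratios of the worst and the best equilibrium welfare to the optimum.

Our games differ from those of [13] in two respects. First, we keep the access sets of [1], whereas the results of [13] let every player use every project. Second, [13] allows budget to be left unspent. If shares are nondecreasing in the own contribution, our equilibria are exactly those equilibria under that convention in which nobody holds effort back. If shares are strictly increasing, the two conventions have the same equilibria.

Two devices recur in the proofs. A *private* project is accessible to one player only. A *resident* of a project has access to no other project, so she contributes her whole budget there. A project "with residents $z$" has one resident for each positive entry of $z$, with that entry as her budget.

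For linear projects we take $P(X)=X$, and the weights supply the slopes. The proportional rule is then $\phi(x;y)=x$. The *order* of any other rule is the least number $k$ of positive contributions at which it differs from the proportional rule. Necessarily $k\ge2$.

**Definition 3.** A rule for linear projects is *admissible* if the following hold.

- **(A1)** Every function $\phi(\cdot\,;y)$ is nondecreasing and has finitely many discontinuities.
- **(A2)** If the rule is not proportional and has order $k$, then for every $b>0$ the ratio $\phi(x;y)/x$ is bounded over $x>0$ and $y\in[0,b]^{k-1}$.

Condition (A2) says that a token contribution earns only a token share, which is the usual purpose of a threshold. It is imposed on teams of size $k$ only.

**Example 1 (continued).** Let the positive contributions of size at least $T$ share the value equally. Take $T$ to be $\theta\in(0,1]$ times the maximum, mean or median of the positive contributions, where the median of two numbers is their mean. Alternatively, take the absolute threshold $T=\min\{\tau,\max_jx_j\}$ with $\tau>0$.

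All these rules are admissible. Raising a positive contribution never lowers $T$ and never disqualifies its owner, which gives (A1). Their order is $2$. A player with one partner earns at most $x+y$, and earns nothing unless $x\ge\theta y/2$ in the relative case, or $x\ge\min\{\tau,y\}$ in the absolute case. This gives (A2).

## 3. Pure Nash Equilibrium with Linear Projects

Throughout this section, $P(X)=X$.

### 3.1. Existence of Nash Equilibrium

The idea is as follows. A non-proportional rule lets some player gain at the expense of her partners. If those partners have almost equally good alternatives, this gain is available while she stays away, but she cannot collect it in equilibrium. She might still settle on a very small contribution. We use a failure of concavity, on another project, to make small moves unprofitable while a large move remains profitable.

In Lemmas 1–5, $\phi$ is admissible, stable and not proportional, and $k$ is its order. Shares and contributions have the same sum, so there are $x^*>0$ and $b^*\in(0,\infty)^{k-1}$ with $\phi(x^*;b^*)>x^*$. Put
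$$Y=[0,\max_jb^*_j]^{k-1},\qquad \rho=\limsup_{x\downarrow0}\ \sup_{y\in Y}\frac{\phi(x;y)}{x}.$$
By (A2), $\rho$ is finite.

**Definition 4.** Let $b\in(0,\infty)^{k-1}$ and $0<\varepsilon<1$. A $(b,\varepsilon)$-*trap* is a project of weight $1$ that is accessible to a *visitor* and to $k-1$ *hosts*. Host $j$ has budget $b_j$. Her only other project is a private one of weight $1-\varepsilon$.

**Lemma 1.** *In an NE, let the visitor contribute $x$ to a $(b,\varepsilon)$-trap and let the hosts contribute $y$. Then $\phi(x;y)\le x+\varepsilon|b|$. If $x=0$, then $y=b$.*

*Proof.* Let $d_j$ be host $j$'s share minus her contribution. Her utility is $(1-\varepsilon)b_j+\varepsilon y_j+d_j$. Withdrawing would give her $(1-\varepsilon)b_j$, so $d_j\ge-\varepsilon b_j$. The first claim follows, since $\phi(x;y)-x=-\sum_jd_j$.

If $x=0$, the trap has at most $k-1$ contributors whatever the hosts do. Then $d_j=0$, and host $j$'s utility strictly increases in $y_j$. ∎

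**Lemma 2.** $\rho>1$.

*Proof.* Suppose that $\rho\le1$, and choose $\lambda$ with $1<\lambda<\phi(x^*;b^*)/x^*$. There is $\delta>0$ such that $\phi(x;y)<\lambda x$ for all $0<x\le\delta$ and $y\in Y$. Choose $\varepsilon\in(0,1)$ with $\varepsilon|b^*|<(\lambda-1)\delta$. Give a visitor the budget $x^*$, a $(b^*,\varepsilon)$-trap and a private project of weight $\lambda$.

In an NE, her contribution $x$ to the trap satisfies $\phi(x;y)\ge\lambda x$. By Lemma 1, $(\lambda-1)x\le\varepsilon|b^*|$. Hence $x<\delta$, and so $x=0$. The hosts therefore contribute $b^*$. The visitor now gains by moving her whole budget to the trap. Thus the game has no NE, contrary to stability. ∎

The next lemma is the main step. It says that withdrawing a lot of effort from a project is never cheaper, per unit, than withdrawing a little.

**Lemma 3.** *Let $g=\phi(\cdot\,;z)$ for any list $z$, let $B>0$, and put $h(w)=g(B)-g(B-w)$. Then*
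$$\liminf_{w\downarrow0}\frac{h(w)}w=\inf_{0<w\le B}\frac{h(w)}w.\tag{1}$$

*Proof.* Denote the left side by $m_0\in[0,\infty]$ and the right side by $m$. Suppose that $m_0>m$. Since $m_0>0$ and $h$ is nondecreasing, $m>0$. By Lemma 2, a number $\beta$ slightly below $\rho/m$ admits $\rho_1,\rho_2$ with
$$1<\beta m<\rho_1<\rho<\rho_2<\beta m_0.$$
Make the following choices in order.

1. Choose $w^*\in(0,B]$ with $\beta h(w^*)<\rho_1w^*$.
2. Choose $\delta\in(0,B]$ such that
$$\phi(t;y)\le\rho_2t<\beta h(t)\qquad\text{for all }0<t\le\delta,\ y\in Y.\tag{2}$$
3. By the definition of $\rho$, there are arbitrarily small $\xi>0$ for which some $b\in Y$ satisfies $\phi(\xi;b)\ge\rho_1\xi$. Fix such $\xi$ and $b$ with $\rho_1(w^*-\xi)>\beta h(w^*)$. All entries of $b$ are positive, because $\rho_1>1$ and the order is $k$.
4. Put $M=\lfloor w^*/\xi\rfloor\ge1$, and choose $\varepsilon\in(0,1)$ with $M\varepsilon|b|<(\beta m-1)\delta$.

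Give a visitor the budget $B$ and a *home* project of weight $\beta$ with residents $z$. Also give her access to $M$ traps with parameters $(b,\varepsilon)$, each with its own hosts.

Consider an NE. Let the visitor contribute $x_l$ to trap $l$, let its hosts contribute $y_l\in Y$, and put $w=\sum_lx_l$. She does not gain by bringing all her effort home. Together with Lemma 1, this gives
$$\beta mw\le\beta h(w)\le\sum_l\phi(x_l;y_l)\le w+M\varepsilon|b|.$$
Hence $w<\delta$. If $w>0$, then (2) gives $\sum_l\phi(x_l;y_l)\le\rho_2w<\beta h(w)$, which contradicts the middle inequality. So $w=0$, and the hosts of every trap contribute $b$.

Now let the visitor move $\xi$ from home to each trap. This is feasible, since $M\xi\le w^*\le B$. In the traps she earns at least
$$\rho_1M\xi\ge\rho_1(w^*-\xi)>\beta h(w^*)\ge\beta h(M\xi).$$
The last term is her loss at home, so the deviation is profitable. Thus the game has no NE, contrary to stability. ∎

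**Lemma 4.** *Every $g=\phi(\cdot\,;z)$ is left-continuous. If $0\le x_1<x_2<x_3$ and $g$ is continuous on $[x_2,x_3]$, then $g(x_2)$ is on or above the chord of $g$ from $x_1$ to $x_3$.*

*Proof.* A jump from the left at $B$ would make the left side of (1) infinite, while the right side is finite.

Let $\lambda$ be the slope of the chord, and put $G(x)=g(x)-\lambda x$. Suppose that $G(x_2)<G(x_1)=G(x_3)$, and take a level $c$ strictly between these values. Let $B$ be the first point after $x_2$ with $G(B)=c$.

Since $G\le G(B)$ on $[x_2,B]$, the left side of (1) is at least $\lambda$. Since $G(x_1)>G(B)$, the right side is less than $\lambda$. This contradicts Lemma 3. ∎

Jumps from the right remain to be excluded. In the appendix we show that such a jump can leave a player without a best response, which proves the following.

**Lemma 5.** *Every function $\phi(\cdot\,;z)$ is continuous on $(0,\infty)$.*

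**Theorem 1.** *For linear projects, every stable admissible rule is concave, and every continuous concave rule is stable. In particular, a continuous admissible rule is stable if and only if it is concave.*

*Proof.* The proportional rule is concave. Any other stable admissible rule is concave by Lemmas 4 and 5.

For the converse, Rosen [14, Theorem 1] proves that an NE exists whenever the strategy sets are non-empty, compact and convex subsets of Euclidean space, and every utility is continuous and concave in the player's own strategy. A continuous concave rule satisfies these conditions. ∎

**Corollary 1.** *Let $\phi$ be an admissible rule for linear projects.*

1. *If $\phi$ always divides the value equally among some subset of the contributors, it is not stable.*
2. *If $\phi$ is scale-invariant, it is stable if and only if it is proportional.*

*Proof.* In the first case, $\phi(x;1)\in\{0,(x+1)/2,x+1\}$, so the order is $2$. Condition (A2) forces $\phi(x;1)=0$ for small $x$. Since $\phi(1;1)=1$, the rule is not concave.

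For the second claim, the proportional rule is stable by Theorem 1. Suppose that $\phi$ is stable, scale-invariant and not proportional, with order $k$. By (A2) and scaling, there is an $L$ with $\phi(x;y)\le Lx$ in all teams of size $k$. Applying this to the other members of the team gives $\phi(x;y)\ge x-(L-1)|y|$.

By concavity, $\phi(x;y)/x$ is nonincreasing in $x$. Its limit is at least $1$, so $\phi(x;y)\ge x$ in all teams of size $k$. Summing over a team forces equality, which contradicts the definition of $k$. ∎

For scale-invariant rules of order $2$, the argument of Example 1 gives more. It needs neither access sets nor admissibility.

**Proposition 1.** *Let $\phi$ be a scale-invariant rule of order $2$ for linear projects, with $\phi(x;1)\to0$ as $x\downarrow0$. Then some two-player game with identical projects, all accessible to both players, has no NE. This holds whether or not budget may be left unspent.*

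The proof is in the appendix.

A stable rule can nevertheless treat all substantial contributors equally. Fix $\tau>0$ and put $p_i=\min\{x_i/\tau,1\}$. Form a random set $S$ that contains each $i$ independently with probability $p_i$. Divide each contribution $x_j$ equally among $S\cup\{j\}$. The *soft threshold rule* pays the expected shares.

**Proposition 2.** *The soft threshold rule is admissible and stable for linear projects. It shares equally whenever every positive contribution is at least $\tau$.*

*Proof.* Player $i$ receives
$$x_i\,\mathbb E\frac1{\#(S\cup\{i\})}+\min\{x_i/\tau,1\}\sum_{j\ne i}x_j\,\mathbb E\frac1{\#(S\cup\{i,j\})}.\tag{3}$$
Neither expectation depends on $x_i$. So the share is continuous, and it is concave and increasing in $x_i$. It is at most $x_i(1+|x_{-i}|/\tau)$. Hence the rule is admissible, and it is stable by Theorem 1. If every positive contribution is at least $\tau$, then $S$ is the set of all contributors. ∎

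### 3.2. Efficiency

Theorem 1 lets us find the efficiency of all stable admissible rules at once. For a concave rule, define
$$c_n(\phi)=\inf_y\ \lim_{x\to\infty}\frac{\phi(x;y)}x,$$
where $y$ ranges over lists with at most $n-1$ entries.

**Theorem 2.** *Let $\phi$ be a stable admissible rule for linear projects. Over the games with at most $n$ players, the infimum of the PoA and the infimum of the PoS both equal $c_n(\phi)$.*

*Proof.* By Theorem 1, $\phi(x;y)/x$ is nonincreasing in $x$, so $\phi(x;y)\ge c_nx$ in these games. Player $i$ can therefore secure $c_nB_i\max_{\omega\in\Omega_i}\alpha_\omega$. The optimal welfare is $\sum_iB_i\max_{\omega\in\Omega_i}\alpha_\omega$. Hence $\mathrm{PoA}\ge c_n$.

Now let $\lambda>c_n$. Choose $y$ with at most $n-1$ entries, and $x_0$, such that $\phi(x;y)<\lambda x$ for all $x>x_0$. Give a player the budget $B$, a project of weight $1$ with residents $y$, and a private project of weight $\lambda$. In every NE she contributes at most $x_0$ to the first project. The welfare is thus at most $|y|+x_0+\lambda B$, while the optimum is at least $B$. Let $B\to\infty$ and then $\lambda\downarrow c_n$. ∎

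**Corollary 2.** *Suppose that a stable admissible rule for linear projects shares equally throughout a neighbourhood of some profile of $n$ positive contributions. Then the infimum of its PoS over games with at most $n$ players is at most $1/n$. The soft threshold rule attains $1/n$.*

*Proof.* Some function $\phi(\cdot\,;y)$ has slope $1/n$ on an interval, so concavity gives $c_n\le1/n$. For the soft threshold rule, the first term of (3) is at least $x_i/n$. ∎

Dividing every project equally among all who have access to it already guarantees the fraction $1/n$, by the first argument in the proof of Theorem 2. So an admissible threshold that keeps both stability and some region of equal sharing among $n$ contributors cannot improve this worst case.

## 4. Pure Nash Equilibrium with General Projects

We now consider a family of rules, each with its own project function. Every project has a weight and uses one rule from the family.

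Following Bachrach, Syrgkanis and Vojnović [1], we also let players differ in skill. Player $i$ divides $B_i$ into efforts, and effort $e$ on project $\omega$ produces the contribution $q^i_\omega(e)$. The *ability* $q^i_\omega$ is a continuously differentiable, strictly increasing, concave function on $[0,B_i]$ with $q^i_\omega(0)=0$. A family is *stable with abilities* if all these games have an NE.

**Definition 5.** A rule is *smooth* if it is continuous and, on every open orthant $(0,\infty)^n$, it is twice continuously differentiable with $\partial\phi/\partial x>0$.

The *Shapley rule* for $P$ pays each player her Shapley value in the cooperative game $S\mapsto P(\sum_{j\in S}x_j)$. We need two lemmas, both proved in the appendix. The first adapts results of Hart and Mas-Colell [8] and Myerson [11].

**Lemma 6.** *Let $P$ be continuous.*

1. *The Shapley rule satisfies $\phi(x_i;x_{-i})=\Psi(x)-\Psi(0,x_{-i})$ for a continuous function $\Psi$.*
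2. *It is the only rule for $P$ such that, for all $u,v,z$,*
$$\phi(u;v,z)-\phi(u;z)=\phi(v;u,z)-\phi(v;z).\tag{4}$$
3. *For any other smooth rule, there are a list $z$ and numbers $p,p'>0$ such that $f(u,v)=\phi(u;v,z)$ satisfies $f_{12}(p,p')>f_{12}(p',p)$. Subscripts denote partial derivatives.*

A *relaxed ability* is any continuous, nondecreasing, concave function with $q(0)\ge0$.

**Lemma 7.** *If a family of smooth rules is stable with abilities, then all its games with relaxed abilities have an NE.*

**Theorem 3.** *A family of smooth rules is stable with abilities if and only if all its rules are concave or all its rules are Shapley rules.*

For necessity, we use a non-concave share to make one player's choice all-or-nothing. A non-Shapley rule then makes her want to match a second player, who wants to do the opposite.

*Proof.* If all the rules are concave, each utility is continuous and concave in the own efforts, and Rosen's theorem applies. If all are Shapley rules, Lemma 6 shows that $\sum_\omega\alpha_\omega\Psi_\omega$ is a continuous exact potential. A maximiser of it is an NE.

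Conversely, suppose that the family contains a rule that is not concave and a rule that is not a Shapley rule. They may be the same rule. By Lemma 7, it suffices to construct a game with relaxed abilities and no NE.

*The ingredients.* The non-concave rule has a share function $g$, against some list $z_0$, with $g''>0$ on an interval $[a_0,a_1]\subset(0,\infty)$. Put
$$\gamma(e)=\frac{g(a_0+(a_1-a_0)e)-g(a_0)}{g(a_1)-g(a_0)},\qquad\kappa=1-2\gamma(1/2)>0.$$
By convexity,
$$\gamma(e)\le e-\kappa\min\{e,1-e\}\qquad(0\le e\le1).\tag{5}$$
For the non-Shapley rule, take $z,f,p,p'$ from Lemma 6, and write
$$A=f_{12}(p,p')>A'=f_{12}(p',p),\qquad r=f_1(p,p')>0,\qquad r'=f_1(p',p)>0.$$

*The game.* Players 1 and 2 have budget $1$. Two joint projects have weight $1$, use the non-Shapley rule, and each have residents $z$. Player 1 also has a home project that uses the non-concave rule and has residents $z_0$.

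Player 1 spends $e_0$ at home and $e_1,e_2$ on the joint projects. Put $s_j=4\min\{e_j,1/2\}-1\in[-1,1]$ for $j=1,2$. Player 2 spends $(1+t)/2$ and $(1-t)/2$ on the joint projects, where $t\in[-1,1]$. For a small $\delta>0$, their contributions are as follows.

| | Home | First joint project | Second joint project |
|---|---|---|---|
| Player 1 | $a_0+(a_1-a_0)e_0$ | $p+\delta r's_1$ | $p'+\delta rs_2$ |
| Player 2 | no access | $p'+\delta^2t/r'$ | $p-\delta^2t/r$ |

Each entry is a relaxed ability, as a function of the effort on that project. From the joint projects, players 1 and 2 earn respectively
$$U(s_1,s_2,t)=f(p+\delta r's_1,\ p'+\delta^2t/r')+f(p'+\delta rs_2,\ p-\delta^2t/r),$$
$$V(s_1,s_2,t)=f(p'+\delta^2t/r',\ p+\delta r's_1)+f(p-\delta^2t/r,\ p'+\delta rs_2).$$
Put $G(t)=U(1,1,t)-U(-1,-1,t)$. Since $f$ is twice continuously differentiable, the following hold as $\delta\to0$, uniformly in $s_1,s_2,t$:
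$$\frac{\partial U}{\partial s_j}=\delta rr'(1+o(1)),\qquad G(t)=4\delta rr'(1+o(1)),\tag{6}$$
$$G'(t)=2\delta^3\big(A-A'+o(1)\big),\qquad\frac{\partial V}{\partial t}=\delta^3\big(A's_1-As_2+o(1)\big).\tag{7}$$
Give the home project the weight $G(0)/(g(a_1)-g(a_0))>0$. Up to a constant, player 1's utility is then $G(0)\gamma(e_0)+U$.

*Player 1 has only two possible best responses.* She never spends more than $1/2$ on a joint project, because the excess earns nothing there and earns something at home. Below that cap, (6) shows that for small $\delta$ her marginal return to effort on either joint project lies strictly between $(1-\kappa)G(0)$ and $(1+\kappa)G(0)$.

If $0<e_0\le1/2$, let her move to $(e_0,e_1,e_2)=(0,1/2,1/2)$. She gains more than $(1-\kappa)G(0)e_0$ on the joint projects, and by (5) she loses at most this amount at home.

If $1/2<e_0<1$, let her move to $(1,0,0)$. She loses less than $(1+\kappa)G(0)(1-e_0)$ on the joint projects, and by (5) she gains at least this amount at home.

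So every best response has $s_1=s_2=\sigma\in\{-1,1\}$.

*There is no NE.* For small $\delta$, (7) shows that player 2's unique best response to $\sigma$ is $t=-\sigma$. Player 1's utility from $\sigma=1$ exceeds her utility from $\sigma=-1$ by $G(t)-G(0)$. By (7), this difference has the sign of $t$. So her unique best response to $t=\pm1$ is $\sigma=t$. The two requirements are incompatible. ∎

**Corollary 3.** *Let $P$ be continuous, and twice continuously differentiable on $(0,\infty)$ with $P'>0$.*

1. *If $P$ is not concave, the Shapley rule is the only smooth rule for $P$ that is stable with abilities.*
2. *The proportional rule is stable with abilities if and only if $P$ is concave or quadratic.*

*Proof.* The Shapley rule for such a $P$ is smooth. A sole contributor receives $P(x)$, so a non-concave $P$ has no concave rule. This gives the first claim.

For the second, write $X=x+|y|$ and $H(X)=P(X)/X$, so the share is $xH(X)$. Its first two derivatives in $x$ are $H+xH'$ and $2H'+xH''$. For fixed $X$, the first lies between $H$ and $P'$, so the rule is smooth. The second lies between $2H'$ and $P''$, and both are non-positive if $P$ is concave. Thus the rule is concave exactly when $P$ is.

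Finally, $f_{12}(u,v)-f_{12}(v,u)=(u-v)H''$. By Lemma 6, the rule is the Shapley rule exactly when $H$ is affine. ∎

Abilities cannot be dropped from Theorem 3.

**Example 2.** Proportional sharing of $P(X)=X^3$ is neither concave nor the Shapley rule. Yet it is stable in the sense of Definition 2, by a lexicographic argument of the kind used in [4].

The share $x(x+|y|)^2$ is convex in $x$, so some best response always uses a single project. Consider the profiles in which every player uses a single project, and let $X_\omega$ be the total contribution to $\omega$. A profitable move from $\omega$ to $\omega'$ raises $\alpha_{\omega'}X_{\omega'}^2$ above the old values of this quantity at both projects. So a profile that lexicographically maximises the decreasingly sorted vector $(\alpha_\omega X_\omega^2)_\omega$ is an NE.

Smoothness can be dropped if one piece of work may count towards several projects, as in the multi-activity contests of [3]. In a *game with tasks*, each player divides her budget among finitely many tasks. A unit of effort on a task adds a fixed non-negative amount to her contribution to each project.

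**Proposition 3.** *A family of continuous rules guarantees an NE in all games with tasks if and only if all its rules are concave or all its rules are Shapley rules.*

The proof is in the appendix.

## 5. Related Work

**Models of shared effort.** Bachrach, Syrgkanis and Vojnović [1] study the model with access sets and concave abilities. They bound the inefficiency of rules that approximately pay marginal contributions, and observe that continuous concave shares give an equilibrium. Polevoy, Trajanovski and de Weerdt [13] add the relative threshold. They characterise existence for two players and give sufficient conditions for more. Their question is which games have an equilibrium under one rule. Ours is which rules have an equilibrium in every game. Proportional sharing of a concave value is also studied in [9].

**Rules that guarantee equilibria.** The closest results concern players who choose subsets of resources. Chen, Roughgarden and Valiant [2] characterise the network cost-sharing protocols that always give a pure equilibrium. Gopalakrishnan, Marden and Wierman [5] show, for any fixed welfare functions, that only generalised weighted Shapley values do so. Unlike us, they allow rules that are not anonymous. Harks and Klimm characterise the cost functions that guarantee equilibria in weighted congestion games [6] and in games with variable demands [7]. In both models, a player places her whole demand on one subset of resources.

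These necessity proofs use discrete choices. A cycle of deviations in such a game need not survive once players can split their effort. The main work in Theorems 1 and 3 is to exclude the intermediate choices, using only the rule under study and one budget per player.

**Background.** Our sufficiency arguments are classical [8, 10, 14]. Condition (4) is Myerson's balanced contributions property [11], and the integral formula for the Shapley value in the appendix is Owen's [12]. Turning a violation of (4) into matching pennies, as in Proposition 3, follows the discrete literature [2, 5].

## 6. Conclusions and Future Work

The failure of equilibrium under a threshold is one case of a general fact: for linear projects, every admissible rule that is not concave fails in some game. A designer who needs stability and uses an admissible rule must either share proportionally or introduce an absolute scale. If she also wants equal shares in teams of size $n$, Corollary 2 gives the cost. For smooth rules and players with abilities, concavity and the Shapley value are the only two sources of stability. A family that needs concavity for one rule and the Shapley property for another is not stable.

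Several cases remain open. We do not know whether (A2) can be removed from Theorem 1, although Theorem 3 needs no such bound. We do not classify rules that are concave in the own contribution but discontinuous in the others' contributions. The games in Lemma 3 use access sets and possibly many players, so more rules may be stable when access is complete or the number of players is fixed. It would also be useful to extend Theorem 3 to rules with kinks and to rules that are not anonymous.

## Appendix A. Omitted Proofs

**Proof of Lemma 5.** Suppose that $g=\phi(\cdot\,;z)$ has a positive discontinuity, and let $a$ be the largest one. By Lemma 4, $g$ is left-continuous, so $g(a+)>g(a)$. Put
$$\mu=\inf_{0\le x<a}\frac{g(a+)-g(x)}{a-x}\ \ge\ \frac{g(a+)-g(a)}a>0.$$
Apply Lemma 4 with $x_1<a<x_2<x_3$, and let $x_2\downarrow a$. This gives $g(x_3)-g(a+)\le\mu(x_3-a)$. Together with the definition of $\mu$, we obtain
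$$g(x)-\mu x\le g(a+)-\mu a\quad\text{for all }x\ge0,\text{ with strict inequality at }x=a.\tag{8}$$

Next, let $f=\phi(\cdot\,;b^*)$ and $1<\lambda<f(x^*)/x^*$. The function $f(w)-\lambda w$ is positive at $x^*$ and negative for $w>|b^*|/(\lambda-1)$. It attains its maximum. Otherwise, a player with a large budget, a project of weight $1$ with residents $b^*$, and a private project of weight $\lambda$ would have no best response.

If $\lambda<\lambda'$, every maximiser for $\lambda$ is at least every maximiser for $\lambda'$. So the maximiser is unique for all but countably many $\lambda$. Fix such a $\lambda$, with maximiser $w_0>0$.

Give a player the budget $a+w_0$ and two projects: one of weight $1/\mu$ with residents $z$, and one of weight $1/\lambda$ with residents $b^*$. Contributions $x$ and $w$ give her the utility
$$a+w_0+\frac{g(x)-\mu x}\mu+\frac{f(w)-\lambda w}\lambda.$$
As $x\downarrow a$ and $w\uparrow w_0$, both fractions tend to their suprema, by (8) and the left-continuity of $f$. The second attains its supremum only at $w=w_0$. There $x=a$, and the first does not attain its supremum. So the player has no best response, contrary to stability. ∎

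**Proof of Proposition 1.** Since the order is $2$, scaling gives $r,d>0$ with $\phi(r;1)=r+d$. Give the players the budgets $r$ and $1$, and take $m$ projects of weight $1$.

A player with budget $B$ can put all of it into a project where her opponent contributes some $t\le\max\{r,1\}/m$. She then earns $B+t-\phi(t;B)$. So in an NE, each player earns at least her budget minus $\eta_m$, where $\eta_m\to0$ as $m\to\infty$.

Let player 2 spend $s\le1$ in an NE. Since $u^1+u^2\le r+s$, we have $s\ge1-2\eta_m$ and $u^1\le r+\eta_m$. By copying player 2's allocation at scale $r$, player 1 would earn $(r+d)s\ge(r+d)(1-2\eta_m)$. This exceeds $r+\eta_m$ for large $m$. ∎

**Proof of Lemma 6.** Let $S_t$ contain each player independently with probability $t$, and define
$$\Psi(x)=\int_0^1\mathbb E\,P\Big(\sum_{j\in S_t}x_j\Big)\frac{dt}t.$$
Since $P(0)=0$, this is a finite linear combination of values of $P$. It is therefore continuous, and it ignores zero entries. Moreover,
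$$\Psi(x)-\Psi(0,x_{-i})=\int_0^1\mathbb E\Big[P\Big(x_i+\sum_{j\in S_t\setminus\{i\}}x_j\Big)-P\Big(\sum_{j\in S_t\setminus\{i\}}x_j\Big)\Big]dt.$$
This is the expected marginal contribution of $i$ when the players arrive at independent uniform times, which is her Shapley value. This proves part 1.

For the Shapley rule, both sides of (4) equal
$$\Psi(u,v,z)-\Psi(0,v,z)-\Psi(u,0,z)+\Psi(0,0,z).$$
Conversely, (4) determines the differences between the shares in a team from the shares in smaller teams. The sum of the shares is also fixed. Induction on the team size proves part 2.

Suppose that the conclusion of part 3 fails. Then, for every $z$, the function $F(u,v)=f(u,v)-f(v,u)$ has $F_{12}=0$ on the open quadrant. Hence
$$F(u,v)-F(u,t)-F(t,v)+F(t,t)=0\qquad(u,v,t>0).$$
Letting $t\downarrow0$ gives (4), so the rule is the Shapley rule. ∎

**Proof of Lemma 7.** Consider a game with relaxed abilities. Replace each relaxed ability $q$ on $[0,B]$ by
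$$q_n(e)=(\mathcal B_nq)(e)-q(0)(1-e/B)^n+e/n,$$
where $\mathcal B_nq$ is its $n$th Bernstein polynomial. Bernstein polynomials preserve monotonicity, concavity and endpoint values, and they converge uniformly. So $q_n$ is an ability, $q_n\le q+o(1)$ uniformly, and $q_n(e)\to q(e)$ for every $e>0$.

Take an NE of each modified game. Along a subsequence, the efforts converge to some $e$ and the contributions converge to some $x$. Then $x^i\le q^i(e^i)$ in every coordinate.

Let $\tilde e$ be a strategy of player $i$ with all coordinates positive. Passing to the limit in her equilibrium condition gives
$$u^i(x)\ge u^i(q^i(\tilde e),x^{-i}).$$
By continuity, this holds for every strategy $\tilde e$. Take $\tilde e=e^i$. Since shares strictly increase in the own contribution, we get $x^i=q^i(e^i)$. This holds for every $i$, so the displayed inequality says that $e$ is an NE of the original game. ∎

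**Proof of Proposition 3.** Contributions are linear in the efforts, so sufficiency follows as in Theorem 3.

For necessity, suppose that the family has a non-Shapley rule $\phi$ and a non-concave rule. By Lemma 6, there are $u,v>0$ and $z$ for which the left side $\Delta_1$ of (4) differs from the right side $\Delta_2$.

Take two players, each with budget $1$ and tasks $0$ and $1$. Take four projects $(a,b)\in\{0,1\}^2$, each with weight $1$, rule $\phi$ and residents $z$. Task $a$ of player 1 contributes $u$ to $(a,a)$ and $v$ to $(a,1-a)$. Task $b$ of player 2 contributes $v$ to $(b,b)$ and $u$ to $(1-b,b)$.

If the players use only tasks $a$ and $b$, they meet only in project $(a,b)$. Apart from the constant $\phi(u;z)+\phi(v;z)$, they earn $(\Delta_1,\Delta_2)$ when $a=b$, and $(\Delta_2,\Delta_1)$ otherwise. This $2\times2$ game has no pure equilibrium.

The non-concave rule has a continuous share function $g$ that lies strictly below its chord inside some interval $[a_0,a_1]$. Give each player two further projects of weight $M$, with residents chosen so that her share function there is $g$. Her task $0$ contributes $(a_0,a_1)$ to them, and her task $1$ contributes $(a_1,a_0)$. If she spends $s$ on task $1$, these projects pay her $M\pi(s)$, where $\pi$ is continuous and is maximised exactly at $s=0$ and $s=1$.

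Suppose that an NE exists for every $M$. The earnings from the first four projects are bounded, so as $M\to\infty$ a subsequence of the equilibria converges to a point of $\{0,1\}^2$. In each NE, switching to a single task cannot reduce $\pi$, so it cannot increase the player's earnings from the first four projects. By continuity, the limit is a pure equilibrium of the $2\times2$ game. This is a contradiction. ∎
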